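# Fair Secretaries at the Optimal Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

In the secretary problem with predictions, an algorithm is *smooth* if it loses at most $C\varepsilon$ against the best candidate, where $\varepsilon$ is the unknown prediction error. It is *fair* if it accepts the best candidate with probability at least $F$ under all predictions. Balkanski, Ma and Maggiori obtained $C=4$ on every arrival order, with $F=1/16$. We obtain $C=2$ on every arrival order, with $F=\beta\approx0.1619$. Both constants are optimal for guarantees of this kind: $C<2$ forces $F=0$, and $C=2$ forces $F\le\beta$. With $C=2+\sqrt2$ we reach $F=1/5$. No finite $C$ allows $F>(1+e^{-2})/4\approx0.284$, even in expectation, so smoothness costs strictly more than perfect consistency. For the $k$-secretary problem we halve the smoothness constant and accept each of the $k$ best candidates with probability at least $1/27$. The previous bound for the $k$-th best was exponentially small in $k$.

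## 1 Introduction

A prediction can be accurate and still put the wrong person first. If an algorithm follows its predictions whenever they look accurate, a slight bias can deny the best candidate any chance of being hired. The loss in value is then tiny, so guarantees on value do not detect the problem. Balkanski, Ma and Maggiori [1] showed that it can be avoided, and asked for the optimal trade-off between the value obtained and the chance given to the best candidate. We study that question.

> How close to the optimal value can a fair algorithm stay, and how fair can it then be?

**The problem.** Candidates arrive in random order, and at most one may be accepted, irrevocably and on arrival. A prediction of each value is known in advance, and the largest prediction error $\varepsilon$ is not. The pegging algorithm of [1] always accepts a candidate within $4\varepsilon$ of the best, and accepts the best with probability at least $1/16$. Its authors note that tuning raises this to $0.074$. To our knowledge, these remain the best simultaneous guarantees.

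**Outline of results.** Let $\tau_0\approx0.2032$ be the root in $(0,1)$ of $\ln(1/\tau)=2(1-\tau)$, and put
$$\beta=\tau_0(1-\tau_0)\approx0.1619 .$$
The table bounds the best fairness attainable when the loss must be at most $C\varepsilon$ with probability 1.

| Smoothness | Fairness achieved in [1] | Fairness achieved here | Upper bound proved here |
|---|---|---|---|
| $C<2$ | none | none | $0$ |
| $C=2$ | none | $\beta$ | $\beta$ |
| $C\ge2+\sqrt2$ | $1/16$ for $C\ge4$ | $1/5$ | $(1+e^{-2})/4$ |

The first two rows determine one endpoint of the Pareto curve exactly. The third shows that giving up some smoothness buys strictly more fairness. Its upper bound also applies to smoothness in expectation.

For multiplicative error, we obtain fairness $\beta$ together with the ratio $(1-\varepsilon)/(1+\varepsilon)$. This is the ratio guaranteed by following the predictions blindly.

For $k$ secretaries, [1] loses at most $4k\varepsilon$ and accepts the $\ell$-th best candidate with probability at least $\max\{3^{-(k+5)},(1-(\ell+13)/k)/256\}$. We lose at most $2k\varepsilon$ and guarantee probability $1/27$ for all $\ell\le k$.

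### 1.1 Related work

**The secretary problem.** Without predictions, the optimal probability of accepting the best candidate is $1/e$ [6]. Samuel-Cahn [12] studied hiring that is frozen at a random time, and $\beta$ is the limiting value of that problem for a uniform freeze. We show that smoothness with $C=2$ can impose such a freeze, and imposes nothing worse. Our upper bounds pass to comparison-based algorithms by the Ramsey argument of Moran, Snir and Manber [11]; see also [8].

**Secretaries with predictions.** Fujii and Yoshida [7] introduced the model and obtained expected ratio $\max\{0.215,(1-\varepsilon)/(1+\varepsilon)\}$ for multiplicative error. Karisani et al. [9] raised the constant to $0.221$, and Choo and Ling [5] proved an upper bound of $1/3$. Chen and Tang [4] determined the optimal constant $S^*\approx0.306$. These smooth algorithms accept the predicted best whenever all errors are below a fixed threshold, so their fairness is zero.

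If optimality is required only for exactly correct predictions, the best candidate can be accepted with probability $S^*$ and no more [4]. Balkanski et al. [2] prove bounds of $0.306$ and $0.307$ for the same problem. Our upper bound shows that no smooth algorithm attains this probability. It uses the forced-waiting problem of [4]. There, waiting is caused by having only one prediction. We show that smoothness causes it even when all predictions are available.

For multiple selections, the guarantees of [3, 7, 13] concern total value.

**Fairness in stopping algorithms.** Our objectives are those of [1], and we build on three of its ideas:

- use the largest error seen so far in place of $\varepsilon$;
- pass over the predicted best when a later candidate has a high enough prediction;
- compare the errors of the true best and the predicted best.

Pegging fixes its fallback candidates when the predicted best arrives. We instead decide at every arrival whether it is safe to continue, by comparing the remaining predictions with the best value seen.

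## 2 Preliminaries

**Secretary problem with predictions.** Candidates $1,\dots,n$ have distinct positive values $u_i$ and known positive predictions, labeled so that $\hat u_1>\dots>\hat u_n$. The best candidate is $i^*$. We write $\varepsilon_i=|u_i-\hat u_i|$ and $\varepsilon=\max_i\varepsilon_i$. The arrival order is uniformly random, and each arrival reveals the candidate's identity and value. A *record* is a candidate better than all earlier ones.

As usual, we give the candidates independent uniform arrival times $t_i\in[0,1]$. An algorithm can generate these itself by sorting $n$ uniform samples. Define
$$M_t=\max_{j:\,t_j\le t}u_j,\qquad P_t=\max_{j:\,t_j>t}\hat u_j,\qquad \delta_t=\max_{j:\,t_j\le t}\varepsilon_j ,$$
with $P_t=-\infty$ if nobody remains. All three are known at time $t$.

**Objectives.** Let $\mathcal A$ be the accepted candidate, with $u_{\mathcal A}=0$ if there is none. Each of the following properties is required on every instance:
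$$
\begin{aligned}
\mathbf E[u_{\mathcal A}]&\ge u_{i^*}-C\varepsilon &&\text{(smoothness)},\\
u_{\mathcal A}&\ge u_{i^*}-C\varepsilon\quad\text{with probability }1 &&\text{(pathwise smoothness)},\\
\Pr[\mathcal A=i^*]&\ge F &&\text{(fairness)}.
\end{aligned}
$$

**Comparison to other objectives.** The analysis in [1] proves pathwise smoothness. Since accepting $i^*$ loses nothing, pathwise smoothness with constant $C$ and fairness $F$ together give smoothness with constant $(1-F)C$. Smoothness implies *perfect consistency*, meaning optimality when $\varepsilon=0$. Fairness implies the robustness bound $\mathbf E[u_{\mathcal A}]\ge Fu_{i^*}$.

## 3 Algorithm and Analysis

**Description of Witness.** The algorithm has a slack parameter $c\ge1$ and cutoff times $\tau\le\theta$. It can stop for two reasons.

A *forced* acceptance protects smoothness. It occurs when the best value seen exceeds every remaining prediction by more than $c\delta_t$, so that continuing is unsafe.

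A *voluntary* acceptance provides fairness. Call candidate $j$ a **witness** if
$$j=1\qquad\text{or}\qquad \varepsilon_j\ge c\,(\hat u_1-u_j).$$
This property is observed on arrival and does not depend on the arrival order. Every witness has value at least $\hat u_1-\varepsilon$. Once a witness has appeared, it is therefore safe to accept any record.

> **Algorithm 1: Witness$(c,\tau,\theta)$.** When candidate $i$ arrives at time $t$:
>
> 1. *Forced test.* If $M_t>P_t+c\,\delta_t$, accept $i$ and stop.
> 2. *Voluntary test.* Otherwise, accept $i$ and stop if all of the following hold:
>    - $i$ is a record;
>    - some witness, possibly $i$, has arrived;
>    - $t>\tau$ if $i\ne1$, and $t>\theta$ if $i=1$.

A separate cutoff for the predicted best is also used in [4].

**Analysis of the Witness algorithm.**

**Lemma 1.** *Witness always accepts a candidate, and $u_{\mathcal A}\ge u_{i^*}-(c+1)\varepsilon$.*

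*Proof.* The forced test succeeds at the last arrival, so some candidate $i$ is accepted, say at time $t$.

If the acceptance is voluntary, then $i$ is at least as good as some witness. Hence $u_i\ge\hat u_1-\varepsilon\ge u_{i^*}-2\varepsilon$.

Suppose it is forced and $u_i=M_t$. No earlier candidate is better than $i$, and each later candidate has value at most $P_t+\varepsilon<u_i+\varepsilon$.

Finally, suppose it is forced and $u_i<M_t$. Let $s$ be the preceding arrival time. Then $M_s=M_t$ and the forced test failed at $s$, so
$$P_t+c\delta_t<M_t\le P_s+c\delta_s .$$
Since $\delta_s\le\delta_t$, this gives $P_s>P_t$, and hence $P_s=\hat u_i$. Candidates who have arrived thus have value at most $\hat u_i+c\varepsilon$, and the others have value at most $\hat u_i+\varepsilon$. As $c\ge1$ and $\hat u_i\le u_i+\varepsilon$, the claim follows. ∎

The next lemma limits when a forced acceptance can precede the best candidate.

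**Lemma 2.** *The forced test fails at an arrival time $s<t_{i^*}$ in each of these situations:*

*(a) $s<t_1$;*

*(b) $i^*$ is not a witness;*

*(c) $c\ge1+\sqrt2$, and there are a witness $q$ and a candidate $j<q$ with $t_q\le s<t_j$.*

*Proof.* We always have $M_s\le\hat u_1+\delta_s$. In (a) we have $P_s=\hat u_1$, so the test fails.

In (b) we may assume $t_1\le s$, by (a). Since $i^*$ is not a witness, $i^*\ne1$ and
$$\varepsilon_{i^*}<c(\hat u_1-u_{i^*})<c(\hat u_1-u_1)\le c\delta_s .$$
Therefore $M_s<u_{i^*}\le\hat u_{i^*}+\varepsilon_{i^*}\le P_s+c\delta_s$.

In (c) we have $q\ne1$ and $\hat u_q<\hat u_j\le P_s$. Hence
$$\hat u_1\le u_q+\varepsilon_q/c\le P_s+(1+1/c)\delta_s .$$
It follows that $M_s\le P_s+(2+1/c)\delta_s$, and $2+1/c\le c$ when $c\ge1+\sqrt2$. ∎

In both fairness proofs we condition on $t_{i^*}=t>\tau$. Let $X$ be the set of candidates arriving before $t$, and let $b$ be its best member if it is nonempty. Each candidate other than $i^*$ lies in $X$ independently with probability $t$. Given $X$, its members have independent uniform arrival times in $[0,t]$. If $X$ is empty or $t_b\le\tau$, there is no record in $(\tau,t)$. Thus, for every $X$,
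$$\Pr[\text{no voluntary acceptance before }t\mid X]\ge\tau/t. \tag{1}$$

**Lemma 3.** *Witness$(1,\tau_0,\tau_0)$ accepts $i^*$ with probability at least $\beta$.*

*Proof.* Suppose $i^*$ is a witness. With probability at least $1-t$ we have $1\notin X$, and then Lemma 2(a) excludes a forced acceptance before $t$. If the algorithm reaches $i^*$, it accepts. By (1),
$$\Pr[\mathcal A=i^*]\ge\int_{\tau_0}^1(1-t)\frac{\tau_0}{t}\,dt=\tau_0\Big(\ln\frac1{\tau_0}-1+\tau_0\Big)=\beta .$$

Suppose $i^*$ is not a witness. Lemma 2(b) excludes a forced acceptance before $t$. With probability $t$, the witness $1$ lies in $X$, and then $i^*$ is accepted if reached. By (1),
$$\Pr[\mathcal A=i^*]\ge\int_{\tau_0}^1t\cdot\frac{\tau_0}{t}\,dt=\beta. \qquad ∎$$

With more slack, Lemma 2(c) lets the algorithm continue past candidate 1 even when $i^*$ is a witness.

**Lemma 4.** *Witness$(1+\sqrt2,\,1/5,\,1/3)$ accepts $i^*$ with probability at least $1/5$.*

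*Proof.* Let $m$ be the number of witnesses other than $i^*$.

*Case 1: $i^*=1$.* By Lemma 2(a) and (1), the probability is at least $\int_\theta^1(\tau/t)\,dt=(\ln3)/5>1/5$.

*Case 2: $i^*$ is not a witness.* There is no forced acceptance before $t$. It suffices that $X$ contain a witness and that no voluntary acceptance occur before $t$.

If $m\ge2$, then (1) gives probability at least
$$\int_\tau^1(2t-t^2)\frac\tau t\,dt=0.224 .$$

If $m=1$, candidate 1 is the only witness, so there is no voluntary acceptance before $t_1$. Fix $X\ni1$. If $b\ne1$, it suffices that $t_b<t_1$, which has probability $1/2$. If $b=1$, it suffices that $t_1\le\theta$, which has probability $\min\{1,\theta/t\}$. The success probability is therefore at least
$$\int_\tau^1\min\{t/2,\theta\}\,dt=\frac{191}{900}>\frac15 .$$

*Case 3: $i^*\ne1$ is a witness.* Here $m\ge1$, and $i^*$ is accepted if reached. We count the events $1\notin X$ and $1\in X$ separately.

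If $1\notin X$, there is no forced acceptance before $t$. If $X$ contains no witness at all, there is no voluntary one either. By (1), the event $1\notin X$ contributes at least
$$
\begin{aligned}
a_m&=\int_\tau^1\Big[(1-t)^m+\big((1-t)-(1-t)^m\big)\frac\tau t\Big]dt\\
&=\frac{(4/5)^{m+1}}{m+1}+\frac15\sum_{j=2}^m\frac{(4/5)^j}{j}.
\end{aligned}
$$
The integrand decreases with $m$, and
$$a_3>0.2005,\qquad a_5>0.1754,\qquad \lim_m a_m=\tfrac15\big(\ln5-\tfrac45\big)>0.1618. \tag{2}$$

Now fix $X\ni1$. Consider the $m-1$ witnesses other than $1$ and $i^*$. Call $X$ *gapped* if two of them, $j<q$, satisfy $j\notin X$ and $q\in X$. Suppose $X$ is gapped and fix such a pair. If $t_q<t_1$, parts (a) and (c) of Lemma 2 together exclude every forced acceptance before $t$. We bound the probability that $t_q<t_1$ and there is also no voluntary acceptance before $t$.

- If $b\ne1$, it suffices that $t_q<t_1$ and $t_b\le\tau$. This has probability $\frac{\tau}{2t}$ if $b\ne q$, and $\frac\tau t(1-\frac\tau{2t})\ge\frac\tau{2t}$ if $b=q$.

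- If $b=1$, it suffices that $t_q<t_1\le\theta$ and that the best candidate preceding candidate 1 arrive by time $\tau$. Condition on $t_1=s$, and then on the set of candidates arriving before $s$. The probability is
$$\int_0^{\min\{\theta,t\}}\frac st\min\Big\{1,\frac\tau s\Big\}\frac{ds}t=\frac{\tau\min\{\theta,t\}-\tau^2/2}{t^2}.$$
This is at least $\frac\tau{2t}$ when $t\le\theta$, and equals $\frac7{150t^2}$ otherwise.

The events "$1\in X$" and "$X$ is gapped" are independent. The first has probability $t$, and the second has probability
$$\gamma_m(t)=1-\sum_{r=0}^{m-1}t^r(1-t)^{m-1-r}.$$
Consequently,
$$\Pr[\mathcal A=i^*]\ge a_m+\int_{1/5}^1\gamma_m(t)\min\Big\{\frac1{10},\frac7{150t}\Big\}dt. \tag{3}$$

Adding witnesses cannot remove a gap, so $\gamma_m$ is nondecreasing in $m$. With $y=t(1-t)\le1/4$, we have $\gamma_4=2y$ and $\gamma_6=4y-3y^2\ge13y/4$. Moreover,
$$\int_{1/5}^1y\min\Big\{\frac1{10},\frac7{150t}\Big\}dt=\frac1{10}\int_{1/5}^{7/15}t(1-t)\,dt+\frac7{150}\int_{7/15}^1(1-t)\,dt>0.0124 .$$
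By (2), the right side of (3) exceeds

- $0.2005$ for $m\le3$;
- $0.1754+2(0.0124)=0.2002$ for $m\in\{4,5\}$;
- $0.1618+\frac{13}4(0.0124)=0.2021$ for $m\ge6$. ∎

Combining Lemmas 1, 3 and 4 gives our main theorem.

**Theorem 5.** *Witness is pathwise smooth and fair with either of the following pairs of constants:*

1. *$C=2$ and $F=\beta\approx0.1619$, using parameters $(1,\tau_0,\tau_0)$;*
2. *$C=2+\sqrt2$ and $F=1/5$, using parameters $(1+\sqrt2,1/5,1/3)$.*

*In expectation, the smoothness constants are below $1.68$ and $2.74$, respectively.*

**Optimality.** Neither constant in the first pair can be improved. The following theorem is proved in Appendix A.1.

**Theorem 6.** *Consider any randomized algorithm that has fairness $F$ for all $n$.*

*(a) If it is pathwise smooth with $C<2$, then $F=0$.*

*(b) If it is pathwise smooth with $C=2$, then $F\le\beta$.*

*(c) If it is smooth in expectation with any finite $C$, then $F\le(1+e^{-2})/4$.*

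**Multiplicative error.** Appendix A.2 adapts the algorithm to the error measure of [7]. For this measure, [1] obtains ratio $1-4\varepsilon$ with fairness $1/16$.

**Theorem 7.** *Let $\varepsilon=\max_i|1-\hat u_i/u_i|$. There is an algorithm with fairness $\beta$ that always satisfies $u_{\mathcal A}\ge\frac{1-\varepsilon}{1+\varepsilon}u_{i^*}$. There is also one with fairness $1/5$ that always satisfies $u_{\mathcal A}\ge(1-(2+\sqrt2)\varepsilon)u_{i^*}$.*

## 4 Extension: $k$-Secretary problem with predictions

We return to additive error and allow a set $S$ of at most $k\le n$ candidates to be accepted. Let $r_\ell$ be the candidate with the $\ell$-th largest true value.

**Theorem 8.** *For every $k$ and every instance, Algorithm 2 satisfies*
$$\sum_{i\in S}u_i\ge\sum_{\ell=1}^ku_{r_\ell}-2k\varepsilon\quad\text{with probability }1,$$
*and $\Pr[r_\ell\in S]\ge1/27$ for every $\ell\le k$.*

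**The algorithm.** Call candidates $1,\dots,k$ *leaders* and the rest *outsiders*. Each leader has a seat. An outsider may apply for one seat, determined by its current rank, in the spirit of the matching algorithm of Kesselheim et al. [10].

An outsider who belongs to the true top $k$ needs two things: a vacant seat, and evidence that taking it is safe. The arrival of a weaker leader supplies the evidence, but also fills that leader's seat. We therefore shift the assignment of ranks to seats by one, so that the evidence and the seat come from different leaders. This fails only when leader $k$ is the sole weaker leader. That case is a single-secretary problem, which Witness handles.

> **Algorithm 2: $k$-Witness.** Before any arrival, choose rule A with probability $1/4$ and rule B otherwise.
>
> **Rule A.** Accept candidates $1,\dots,k-1$. Run Witness$(1,\tau_0,\tau_0)$ on candidates $k,\dots,n$.
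>
> **Rule B.** Start with vacant seats $1,\dots,k$. When candidate $i$ arrives at time $t$:
>
> - If $i$ is a leader and seat $i$ is vacant, accept $i$ into that seat.
> - If $i$ is an outsider, let $\rho$ be its rank among the outsiders seen so far, with rank 1 the best. If $t>2/5$ and $\rho\le k$, it *applies* for seat $s=\min\{k,k+2-\rho\}$. Accept it into that seat if the seat is vacant and $u_i+\delta_t\ge\hat u_s$.

The proof of Theorem 8 is in Appendix B.

## 5 Limitations and Future Work

We determine the least pathwise smoothness constant compatible with fairness, and the optimal fairness at that constant. We do not determine the whole Pareto curve. For large $C$, the optimal fairness lies between $1/5$ and $(1+e^{-2})/4$. Parts (a) and (b) of Theorem 6 use the pathwise requirement, so the trade-off for smoothness in expectation also remains open. We make no claim that the constant $1/27$ is optimal.

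As in [1], true values are observed without bias, and fairness concerns the best individuals. The results do not address fairness between groups.

## Appendix A: Remaining analysis for a single secretary

### A.1 Upper bounds on fairness

Here we treat arrival times as part of the algorithm's private randomness. A *history* is a sequence of identities and values. For fixed predictions, an algorithm is specified by its probability of accepting the last candidate of each history, given that it rejected the earlier ones.

Put $N=n-1$ and call candidates $2,\dots,n$ the *crowd*. An algorithm is *ordinal* if it uses the crowd's values only through their relative order. The next two lemmas are standard in substance, and we prove the forms we need.

**Lemma 9.** *For every $n$ and $\eta>0$ there is an integer $R$ with the following property. Fix an algorithm, the predictions, the value $u_1$, and a set $W$ of $R$ possible crowd values. Then there are an $N$-element set $V\subseteq W$ and an ordinal algorithm such that, for every assignment of $V$ to the crowd and every arrival order, the two algorithms can be coupled to agree with probability at least $1-n\eta$.*

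*Proof.* A *pattern* is a history whose crowd values have been replaced by their relative order. The number of patterns depends only on $n$. A pattern with $r$ crowd members, together with an $r$-element subset of $W$, determines a history. Color each such subset by the list of acceptance probabilities for all these patterns, rounded down to multiples of $\eta$. The number of colors is bounded in terms of $n$ and $\eta$.

Ramsey's theorem states that, for given $r$, $h$ and number of colors, every coloring of the $r$-element subsets of a sufficiently large finite set is constant on those of some $h$-element subset. Apply it successively for $r=1,\dots,N$. For sufficiently large $R$, this yields an $N$-element set $V$ on which all the colorings are constant.

The rounded probabilities on $V$ define an ordinal algorithm. At each of the $n$ steps, its acceptance probability differs from the original by at most $\eta$. ∎

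We always assign $V$ to the crowd by a uniformly random bijection. The order of the crowd's values is then uniform and independent of the order of all $n$ identities. In particular, crowd identities serve an ordinal algorithm only as extra randomness.

**Lemma 10.** *An ordinal rule sees $N$ candidates in uniformly random order. It earns $w(j/n)\ge0$ if it accepts the best of them at position $j$, and earns zero otherwise. Suppose $\varphi:[0,1]\to[0,\infty)$ has a $3$-Lipschitz derivative and*
$$t\varphi'(t)=-\big(t\,w(t)-\varphi(t)\big)^+. \tag{4}$$
*Then the expected reward earned at positions after $r$ is at most $\frac nN\big(\varphi(r/n)+2/n\big)$.*

*Proof.* Successive relative ranks are independent. Position $r$ holds a record with probability $1/r$, and such a record is the best with probability $r/N$. Let $\frac nNv_r$ be the optimal expected reward from positions after $r$. Then $v_N=0$ and
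$$v_{r-1}=v_r+\frac1r\Big(\frac rn\,w\Big(\frac rn\Big)-v_r\Big)^+ .$$
The right side is nondecreasing and 1-Lipschitz in $v_r$. By (4), its value at $v_r=\varphi(r/n)$ is
$$\varphi\Big(\frac rn\Big)-\frac1n\varphi'\Big(\frac rn\Big)\le\varphi\Big(\frac{r-1}n\Big)+\frac3{2n^2}.$$
Backward induction gives $v_r\le\varphi(r/n)+3(N-r)/(2n^2)$. ∎

**Proof of Theorem 6(a).** Choose $\gamma\in(0,1/2)$ with $C(1/2+\gamma)<1$. Consider
$$(\hat u_1,\hat u_2)=(3,2),\qquad(u_1,u_2)=(5/2-\gamma,\;5/2+\gamma).$$

If candidate 2 arrives first, the history is also consistent with $u_1=7/2+\gamma$. That instance has error $1/2+\gamma$, and accepting candidate 2 loses 1. So candidate 2 must be rejected.

If candidate 1 arrives first, the history is also consistent with $u_2=3/2-\gamma$. That instance has the same error, and rejecting candidate 1 loses at least 1. So candidate 1 must be accepted.

The best candidate, number 2, is therefore never accepted. ∎

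**Proof of Theorem 6(b).** Fix $n$ and $\eta$, take $R$ from Lemma 9, and set $L=100R$. Choose all predictions in $(L,L+1)$, and let
$$W=\{L+10,L+20,\dots,L+10R\}.$$
Define the *truncated* algorithm to follow the given one until candidate 1 arrives, and then to reject everyone. It does not depend on $u_1$. Apply Lemma 9 to it to obtain $V$, and set $u_1=\max V-5$.

Candidate 1 is the second best, and $u_1=\hat u_1+\varepsilon_1$. Every crowd member $j\ne i^*$ satisfies
$$\varepsilon_j<\max V-L-10<\varepsilon_1 .$$

Suppose the algorithm reaches candidate 1 before $i^*$. The history is consistent with the instance in which every later candidate $j$ has value $\hat u_j-\varepsilon_1>0$. In that instance the error is $\varepsilon_1$, and every later value is strictly below
$$\hat u_1-\varepsilon_1=u_1-2\varepsilon_1 .$$
Pathwise smoothness thus forces the acceptance of candidate 1. Hence the original and truncated algorithms accept $i^*$ with the same probability.

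The number of crowd members preceding candidate 1 is uniform on $\{0,\dots,N\}$ and independent of the crowd's order. The $j$-th crowd arrival therefore precedes candidate 1 with probability $1-j/n$. So the ordinal version of the truncated algorithm faces the problem of Lemma 10 with $w(t)=1-t$. Take
$$\varphi(t)=\begin{cases}\beta,&t\le\tau_0,\\ t\,(\ln(1/t)-1+t),&t\ge\tau_0.\end{cases}$$

On $[0,\tau_0]$, equation (4) holds because $t(1-t)\le\beta$. On $[\tau_0,1]$, we have
$$tw(t)-\varphi(t)=t(2-2t+\ln t)=-t\varphi'(t).$$
This is nonnegative, since $2-2t+\ln t$ is concave and vanishes at both endpoints. Also $\varphi'(\tau_0)=0$ and $|\varphi''(t)|=|2-1/t|\le3$ on this interval.

Lemmas 9 and 10 give $F\le\frac nN(\beta+2/n)+n\eta$. Let $\eta\to0$, and then $n\to\infty$. ∎

**Proof of Theorem 6(c).** Fix $n$, $\eta$ and $\gamma\in(0,1)$. Set $\hat u_1=3$ and $u_1=1$. Choose the crowd's predictions and the set $W$ inside $(2,2+\gamma)$, and obtain $V$ from Lemma 9. The best candidate belongs to the crowd.

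If $u_1$ were $3+\gamma$ instead, the error would be $\gamma$, and accepting any crowd member would lose at least 1. Smoothness bounds the probability of doing so by $C\gamma$. The two instances look the same until candidate 1 arrives. Hence, also when $u_1=1$, the algorithm stops before candidate 1 with probability at most $C\gamma$.

For acceptances after candidate 1, condition on the number $r$ of crowd members preceding it. Apply Lemma 10 with $w=1$ and
$$\varphi(t)=\begin{cases}1/e,&t\le1/e,\\ t\ln(1/t),&t\ge1/e.\end{cases}$$
This function satisfies (4) and has an $e$-Lipschitz derivative. Since $r$ is uniform on $\{0,\dots,N\}$,
$$F\le C\gamma+n\eta+\frac1N\sum_{r=0}^N\Big(\varphi\Big(\frac rn\Big)+\frac2n\Big).$$
Letting $\gamma,\eta\to0$ and then $n\to\infty$ gives
$$F\le\int_0^1\varphi(t)\,dt=\frac{1+e^{-2}}4. \qquad ∎$$

### A.2 Multiplicative error

**Proof of Theorem 7.** Put $\varepsilon_j=|1-\hat u_j/u_j|$, and define $\delta_t$ from these errors. Then
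$$(1-\varepsilon_j)u_j\le\hat u_j\le(1+\varepsilon_j)u_j .$$
Run Algorithm 1 with $\tau=\theta=\tau_0$ and two changes. Candidate $j$ is now a witness if $(1+\varepsilon_j)u_j\ge\hat u_1$, which includes $j=1$. The forced test is now $(1-\delta_t)M_t>P_t$.

*Value.* The bound is trivial for $\varepsilon\ge1$, so assume $\varepsilon<1$. Let $i$ be accepted at time $t$.

- If the acceptance is voluntary, then $(1+\varepsilon)u_i\ge\hat u_1\ge(1-\varepsilon)u_{i^*}$.
- If it is forced and $i$ is a record, every later $j$ satisfies $(1-\varepsilon)u_j\le P_t<u_i$.
- If it is forced and $i$ is not a record, let $s$ be the preceding arrival time. Then $P_t<(1-\delta_t)M_t\le(1-\delta_s)M_s\le P_s$, so $P_s=\hat u_i$. Every candidate $j$, past or future, therefore satisfies $(1-\varepsilon)u_j\le\hat u_i\le(1+\varepsilon)u_i$.

*Fairness.* The proof of Lemma 3 uses only (1) and parts (a) and (b) of Lemma 2. Part (a) holds because $(1-\delta_s)M_s\le\hat u_1$. For part (b), suppose $i^*$ is not a witness and $t_1\le s<t_{i^*}$. Then
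$$(1+\varepsilon_{i^*})u_{i^*}<\hat u_1\le(1+\varepsilon_1)u_1,$$
so $\varepsilon_{i^*}<\varepsilon_1\le\delta_s$. It follows that
$$(1-\delta_s)M_s\le\max\{0,(1-\varepsilon_{i^*})u_{i^*}\}\le\hat u_{i^*}\le P_s .$$
This proves the first assertion.

For the second, run Witness$(1+\sqrt2,1/5,1/3)$ on the logarithms of the values and predictions. Lemmas 1–4 do not use positivity, so fairness is unchanged. For $\varepsilon<1$, the additive error of the logarithms is at most $-\ln(1-\varepsilon)$. Hence
$$u_{\mathcal A}/u_{i^*}\ge(1-\varepsilon)^{2+\sqrt2}\ge1-(2+\sqrt2)\varepsilon .$$
For $\varepsilon\ge1$ the value bound is again trivial. ∎

## Appendix B: Remaining analysis for $k$ secretaries

**Lemma 11.** *Under either rule of Algorithm 2, $\sum_{i\in S}u_i\ge\sum_{\ell\le k}u_{r_\ell}-2k\varepsilon$.*

*Proof.* Rule A accepts exactly $k$ candidates. Every accepted $a$ and rejected $b$ satisfy $u_a\ge u_b-2\varepsilon$. For $a<k$ this follows from $\hat u_a>\hat u_b$, and for the remaining accepted candidate it follows from Lemma 1. Pairing the rejected members of the true top $k$ with the accepted candidates outside it proves the bound.

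Under rule B, every seat $s$ is filled by the time its leader has been processed, and its occupant has value at least $\hat u_s-\varepsilon$. Only candidates $1,\dots,s-1$ can have value above $\hat u_s+\varepsilon$, so $u_{r_s}\le\hat u_s+\varepsilon$. Summing over seats proves the bound. ∎

**Lemma 12.** *Let $y$ candidates arrive independently and uniformly in $[0,t]$, and let $0<\sigma<t$. Fix a set of at most two ranks. With probability at least $(\sigma/t)^2$, no candidate arriving after $\sigma$ has one of these relative ranks on arrival.*

*Proof.* For $y\le1$, the probability is at least $\sigma/t$. For $y\ge2$, let $Z\sim\mathrm{Bin}(y,\sigma/t)$ count the arrivals by time $\sigma$. The relative ranks are independent of each other and of $Z$, and the $j$-th is uniform on $\{1,\dots,j\}$. The probability is therefore at least
$$\mathbf E\prod_{j=Z+1}^y\Big(1-\frac2j\Big)^+=\mathbf E\,\frac{Z(Z-1)}{y(y-1)}=\Big(\frac\sigma t\Big)^2. \qquad ∎$$

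**Lemma 13.** *Algorithm 2 accepts each of $r_1,\dots,r_k$ with probability at least $1/27$.*

*Proof.* Fix $i=r_\ell$ with $\ell\le k$, and put $\sigma=2/5$. If $i$ is a leader, it is accepted whenever rule B is chosen and $t_i\le\sigma$. This has probability $3/10$.

Suppose $i$ is an outsider. Let $D$ be the set of leaders worse than $i$, and let $h$ be the number of outsiders better than $i$. Counting the candidates better than $i$ gives $k-|D|+h\le k-1$, so
$$h+1\le|D|.$$

If $D=\{k\}$, then $h=0$ and $i$ is the best of candidates $k,\dots,n$. By Lemma 3, rule A contributes probability at least $\beta/4>1/27$.

Otherwise, let $d=\min D$, so that $d<k$. Consider rule B. Condition on $t_i=t>\sigma$ and on the set of outsiders arriving before $t$. This determines the rank $\rho$ of $i$, and
$$\rho\le h+1\le|D|\le k+1-d\le k .$$
Thus $i$ applies for a seat $s=\min\{k,k+2-\rho\}$ that is fixed by the conditioning and satisfies $s>d$.

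With probability $t(1-t)$ we have $t_d<t<t_s$. On this event, leader $s$ has not taken its seat, and
$$u_i+\delta_t>u_d+\varepsilon_d\ge\hat u_d>\hat u_s .$$
So $i$ is accepted provided that no earlier outsider applied for seat $s$.

At most two ranks apply for any one seat. By Lemma 12, no earlier outsider applied for seat $s$ with probability at least $(\sigma/t)^2$. Applications depend only on the outsiders' arrival times, so this event is independent of $t_d$ and $t_s$. Therefore
$$\Pr[i\in S]\ge\frac34\int_\sigma^1t(1-t)\frac{\sigma^2}{t^2}\,dt=\frac3{25}\Big(\ln\frac52-\frac35\Big)>0.0379>\frac1{27}. \qquad ∎$$

Lemmas 11 and 13 together prove Theorem 8.
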